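\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{proposition}[global]{Proposition}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\conf}{\operatorname{conf}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\limmodels}{\models_{\mathrm{lim}}}

\begin{document}

\title{Logic of temporal attribute implications\\ with exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
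\maketitle

\begin{abstract}
  We investigate entailment of temporal if-then rules which hold in finite
  data only with a given confidence, as inter-transaction association rules
  do. For confidence tending to one, we give a deduction system which is
  complete for finite theories, and we decide entailment in polynomial time,
  with time points written in binary and in any number of dimensions. For
  every fixed rational confidence threshold strictly between $0$ and $1$, we
  prove that entailment is EXPSPACE-complete in one dimension
  (PSPACE-complete for unary time points) and undecidable in two or more.
  The lower bounds hold for a single premise over a single attribute. They
  persist under the promise that the premise either forces the conclusion to
  have confidence at least $1-\varepsilon$ or allows it to have confidence
  zero.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
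\section{Introduction}

If-then rules extracted from data seldom hold without exceptions. An
association rule~\cite{AIS} is reported when its \emph{confidence}, the
fraction of occurrences of the antecedent which are accompanied by the
consequent, reaches a threshold. The reported rules tend to be numerous, so
one needs to know which of them follow from the others. For classic
association rules, this question has a developed theory~\cite{Bal,ABP}. In
particular, whether one rule follows from another is decided by testing set
inclusions.

This paper deals with the same question for rules which refer to time. They
are known as inter-transaction association rules~\cite{TLHF,LFH} and have
the form
\begin{align}
  \bigl\{y_1^{i_1},\ldots,y_m^{i_m}\bigr\} \imp
  \bigl\{z_1^{j_1},\ldots,z_n^{j_n}\bigr\},
  \label{eqn:rule}
\end{align}
where the superscripts are offsets from a sliding reference point. For
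instance, $\{x^0,y^2\} \imp \{z^7\}$ has confidence $0.9$ in daily data if
nine out of ten occurrences of $x$ which are followed by $y$ in two days are
also followed by $z$ in a week. The multidimensional rules of~\cite{LFH} take
offsets from $\Z^d$, e.g., to express both time and location.

Triska and Vychodil~\cite{TV} set out to provide logical foundations for
these rules. They axiomatized the entailment of formulas~\eqref{eqn:rule}
which hold with no exceptions, placed it between NP-hardness and EXPSPACE,
and decided it in pseudo-linear time for predictive formulas, i.e., those
whose consequents do not precede their antecedents. They left rules with
exceptions for future research. We treat two standard readings of entailment
for such rules, and the answers turn out to be very different.

First, we ask whether the confidence of a conclusion must tend to $1$ as the
confidences of finitely many premises tend to $1$. We give a complete system
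of five deduction schemes, one of which reverses chains of formulas that
return to a time shift of their starting point. The outcome is a dichotomy
(Theorem~\ref{th:compl}): Either the conclusion is provable and its rate of
exceptions is bounded linearly by those of the premises, or it can have
confidence $0$ while the premises have confidence arbitrarily close to $1$.
The two cases can be told apart in polynomial time, for arbitrary formulas
with binary offsets in $\Z^d$ (Theorem~\ref{th:poly}). Thus, admitting rare
exceptions removes the NP-hardness found in~\cite{TV}.

Second, we fix a rational threshold $0<\gamma<1$ and ask whether the
conclusion reaches it whenever the premises do. This is the notion of
redundancy used for association rules. For $d=1$, we prove that the problem
is EXPSPACE-complete, and PSPACE-complete for unary offsets. For $d \geq 2$,
it is undecidable, and so it has no effective complete axiomatization
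(Corollary~\ref{cor:main}). The lower bounds hold for every such $\gamma$
with \emph{one premise} and \emph{one attribute}, and for $d=1$ with
predictive formulas. Moreover, it is just as hard to distinguish a guaranteed
confidence of at least $1-\varepsilon$ from a possible confidence of $0$
(Theorem~\ref{th:lower}). Throughout, confidence is the only measure of
interestingness; we impose no threshold on support.

Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} recalls the results we use. The two notions of
entailment are defined in Section~\ref{sec:sem}. Section~\ref{sec:ded}
contains the deduction system and its completeness, and
Section~\ref{sec:comput} contains the complexity results.
Section~\ref{sec:concl} concludes the paper.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}

The formulas, the deduction rule of time shifts, and the notion of a
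predictive formula come from~\cite{TV}; minimal bases for the same exact
semantics are studied in~\cite{TV2}. Exponential-space lower bounds are known
for related languages of exact temporal Horn rules~\cite{BKRXZ}. They rest on
long chains of rule applications, which are not sound once exceptions are
allowed. The papers on inter-transaction rules~\cite{TLHF,LFH} concentrate on
mining. Redundancy of sequential rules is studied in~\cite{LKW}, where it
compares rules with the same support and confidence in given data. We are not
aware of an earlier axiomatization or complexity classification for
entailment of formulas~\eqref{eqn:rule} with confidence below $1$.

The closest results for fixed thresholds concern rules without time. Building
on~\cite{AY,Kry}, Balc\'azar~\cite{Bal} proved that for $0<\gamma<1$ and
$D \nsubseteq C$, a rule $A \imp B$ entails $C \imp D$ at threshold $\gamma$
iff $A \subseteq C$ and $C \cup D \subseteq A \cup B$. Atserias,
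Balc\'azar, and Piceno~\cite{ABP} treat any number of premises by linear
programming, and our upper bound combines this view with the usual de~Bruijn
graph. The use of tilings to show that translation-invariant linear
optimization is hard is also known, see~\cite{GI,WN}. There, one may assign
separate weights to many local configurations. In our lower bound, the only
constraint on the data is that the ratio of the counts of two nested patterns
reaches a number fixed in advance.

Entailment for probabilities tending to $1$ is due to Adams~\cite{Adams}. In
the propositional case, it is captured by the preferential logic of Kraus,
Lehmann, and Magidor~\cite{KLM}, whose Horn fragment is decidable in
polynomial time~\cite{LM}. Our cycle rule is a temporal version of the rules
Loop and Equivalence of~\cite{KLM}, and our countermodels use the device,
familiar from this area, of weights of different orders of magnitude.
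Reversing cycles by a counting argument goes back to Cosmadakis, Kanellakis,
and Vardi~\cite{CKV}; see~\cite{BHKPV} for a recent instance. In our setting,
a premise stands for infinitely many shifted formulas and a cycle may end at
a different time than it starts, so the propositional algorithms do not apply
directly. The temporal conditional logic of~\cite{AGT} is based on
preferences between worlds and does not count occurrences along the time axis.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

We write $[i,j]$ for an interval of integers and $U+V$ for
$\{u+v \mid u \in U,\ v \in V\}$. Distances in $\Z^d$ refer to the maximum
norm, and $e_1=(1,0)$, $e_2=(0,1)$. Numbers are written in binary unless
stated otherwise. We use Savitch's theorem~\cite{Papa}, Carath\'eodory's
theorem for cones and polynomial-time linear programming~\cite{Sch}, and the
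following two facts.

\begin{proposition}[\cite{KB}, {\cite[Chapter~5]{Sch}}]\label{pr:lattice}
  Given $h_1,\ldots,h_n,t \in \Z^d$, one can decide in polynomial time
  whether $t$ is an integer combination of $h_1,\ldots,h_n$ and, if so, find
  the coefficients.
\end{proposition}

A \emph{tile} is a unit square with colored sides, which may not be rotated.
One of the colors is called \emph{white}. A \emph{frame} over a finite
non-empty set $T$ of tiles is a tiling of a non-empty rectangle in which all
outer sides are white, and any two adjacent tiles give their common side the
same non-white color.

\begin{proposition}[see~\cite{vEB}]\label{pr:tiles}
  Fix a deterministic Turing machine with one tape, infinite to the right.
  From an input $x$, one can compute in polynomial time a set of tiles which
  has a frame iff the machine accepts $x$. If the machine accepts $x$ in
  space $w \geq |x|+2$, then there is a frame of width $w$.
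\end{proposition}

This is the usual encoding of computations. The tiles with white bottoms
spell the initial configuration followed by any number of blanks. Each
further row performs one step, passing the state and the direction of the
head across a vertical side. The tiles with white tops fit only above an
accepting configuration, in which we may assume that the head is on the first
cell.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Formulas, Confidence, and Semantic Entailment}\label{sec:sem}

Let $Y$ be a finite non-empty set of attributes, let $d \geq 1$, and put
$\mathcal{T}_Y = \{y^i \mid y \in Y,\ i \in \Z^d\}$. We refer to the elements
of $\Z^d$ as time points. For $M \subseteq \mathcal{T}_Y$, $t \in \Z^d$, and
$U \subseteq \Z^d$, we put $M+t = \{y^{i+t} \mid y^i \in M\}$ and
$M+U = \bigcup_{t \in U}(M+t)$.

\begin{definition}
  A \emph{dataset} is a finite subset of $\mathcal{T}_Y$, and a
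  \emph{pattern} is a non-empty one. A \emph{formula} is an expression
  $A \imp B$ where $A,B$ are patterns, and a \emph{theory} is a finite set of
  formulas. For $d=1$, the formula $A \imp B$ is \emph{predictive} if
  $i \leq j$ for all $x^i \in A$ and $y^j \in B$.
\end{definition}

\begin{definition}
  The set of \emph{occurrences} and the \emph{support} of a pattern $A$ in a
  dataset $M$ are
  \begin{align*}
    O_M(A) &= \{t \in \Z^d \mid A+t \subseteq M\}, &
    s_M(A) &= |O_M(A)|.
  \end{align*}
  The elements of $O_M(A) \setminus O_M(B)$ are the \emph{exceptions} to
  $A \imp B$. The \emph{confidence} and the \emph{error} of the formula are
  \begin{align*}
    \conf_M(A \imp B) &= \frac{s_M(A \cup B)}{s_M(A)}, &
    \err_M(A \imp B) &= 1-\conf_M(A \imp B),
  \end{align*}
  where the confidence is $1$ if $s_M(A)=0$. For a theory $\Sigma$, we let
  $\err_M(\Sigma)$ be the greatest error of its formulas, or $0$ if
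  $\Sigma=\emptyset$.
\end{definition}

Supports are finite, and they do not change when the pattern or the dataset
is shifted. Note that confidence $0$ means that the antecedent does occur,
and never together with the consequent.

\begin{definition}\label{def:entail}
  Let $\Sigma$ be a theory, $\varphi$ a formula, and $0<\gamma<1$.
  \begin{enumerate}
  \item[(i)] $\Sigma$ \emph{entails $\varphi$ at threshold $\gamma$}, written
    $\Sigma \models_\gamma \varphi$, if $\conf_M(\varphi) \geq \gamma$ for
    each dataset $M$ in which all formulas of $\Sigma$ have confidence at
    least $\gamma$.
  \item[(ii)] $\Sigma$ \emph{entails $\varphi$ in the limit}, written
    $\Sigma \limmodels \varphi$, if for each $\varepsilon>0$ there is
    $\delta>0$ such that $\err_M(\Sigma) \leq \delta$ implies
    $\err_M(\varphi) \leq \varepsilon$ for all datasets $M$.
  \end{enumerate}
\end{definition}

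\begin{example}
  The inclusion test for classic rules fails even if shifts are allowed in
  it. Let $\varphi$ be $\{y^0\} \imp \{y^1,y^2\}$ and let $\psi$ be
  $\{y^0,y^1,y^2\} \imp \{y^3\}$. Denote by $s_j$ the support of
  $\{y^0,\ldots,y^{j-1}\}$. Each maximal run of at least three consecutive
  occurrences of $y$ gives one exception to $\psi$ and two to $\varphi$, and
  $\psi$ has no other exceptions. Hence $2(s_3-s_4) \leq s_1-s_3$. If
  $\varphi$ has confidence at least $\gamma$, then $\psi$ therefore has
  confidence at least $(3\gamma-1)/(2\gamma)$. This gives
  $\{\varphi\} \models_\gamma \psi$ for $\gamma \geq \frac12$, although
  $\psi$ spans more time points than $\varphi$. For $\gamma=\frac13$, a single
  run of length three refutes the entailment.
\end{example}

We need two constructions of datasets.

\begin{lemma}\label{le:sum}
  Let $\mathcal{P}$ be a finite set of patterns and let $M_1,\ldots,M_n$ be
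  datasets. There is a union $M$ of shifts of $M_1,\ldots,M_n$ along the last
  coordinate such that $s_M(P)=\sum_j s_{M_j}(P)$ for all
  $P \in \mathcal{P}$.
\end{lemma}
\begin{proof}
  Separate the datasets by gaps greater than the diameters of all the
  patterns. Then each occurrence lies within exactly one of them.
\end{proof}

We call such an $M$ a \emph{sum} of $M_1,\ldots,M_n$. The set $\mathcal{P}$
always consists of the patterns $A$ and $A \cup B$ for the formulas
$A \imp B$ under discussion.

Next, let $Y=\{y_1,\ldots,y_q\}$, $\sigma_j=j+2qj^2$, and $L=2\sigma_q+1$. Let
$M^\flat$ result from $M$ by replacing each $y_j^{(t_1,\ldots,t_d)}$ by
$x^{(Lt_1+\sigma_j,t_2,\ldots,t_d)}$, where $x$ is one fixed attribute.

\begin{lemma}\label{le:one}
  Let $\mathcal{P}$ be a finite set of patterns, each of which mentions at
  least two attributes. The vectors $(s_M(P))_{P \in \mathcal{P}}$ for
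  datasets $M$ over $Y$ are exactly the vectors
  $(s_{M'}(P^\flat))_{P \in \mathcal{P}}$ for datasets $M'$ over $\{x\}$.
\end{lemma}
\begin{proof}
  For $j \ne l$, the number $\sigma_j-\sigma_l=(j-l)(1+2q(j+l))$ determines
  $j-l$ by its residue modulo $2q$, and then it determines $j+l$. Its absolute
  value is below $L/2$. Hence these differences are non-zero and pairwise
  distinct modulo $L$.

  Suppose that $P^\flat+t \subseteq M^\flat$ and that $P$ mentions
  $y_j \ne y_l$. Then $\sigma_j+t_1 \equiv \sigma_{j'}$ and
  $\sigma_l+t_1 \equiv \sigma_{l'} \pmod L$ for some $j',l'$. Subtracting
  gives $j=j'$, so $L$ divides $t_1$. Thus the occurrences of $P^\flat$ in
  $M^\flat$ correspond to those of $P$ in $M$, and we may take $M'=M^\flat$.

  Conversely, given $M'$ and $u \in [0,L-1]$, let $M_u$ consist of all $y_j^t$
  such that $x^{(Lt_1+\sigma_j+u,t_2,\ldots,t_d)} \in M'$. Sorting
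  occurrences by their first coordinate modulo $L$ gives
  $s_{M'}(P^\flat)=\sum_u s_{M_u}(P)$. Take for $M$ a sum of the $M_u$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deduction System and Complete Axiomatization}\label{sec:ded}

In this section, we axiomatize entailment in the limit. The system
of~\cite{TV} cannot be used because transitivity fails: $\{x^0\} \imp \{y^0\}$
and $\{y^0\} \imp \{z^0\}$ say nothing about $\{x^0\} \imp \{z^0\}$ if $x$ is
much rarer than $y$. Transitivity is restored along a chain which returns to
a shift of its first pattern, since all patterns in such a chain are about
equally frequent.

\begin{definition}\label{def:ded}
  We consider the following \emph{deduction rules}, where all sets are
  patterns and $i \in \Z^d$:
  \begin{description}
  \item[\normalfont(Ref)] infer $A \imp A$;
  \item[\normalfont(Pro)] from $A \imp B \cup C$ infer $A \imp B$;
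  \item[\normalfont(Add)] from $A \imp B$ and $A \imp C$ infer
    $A \imp B \cup C$;
  \item[\normalfont(Shf)] from $A \imp B$ infer $A+i \imp B+i$;
  \item[\normalfont(Cyc)] from $A_0 \imp A_1,\ldots,A_{n-1} \imp A_n$ and
    $A_j \imp B$ infer $A_l \imp B$, provided that $A_n=A_0+i$ and
    $j,l \in [0,n]$.
  \end{description}
  A \emph{proof} of $\varphi$ by $\Sigma$ is a finite sequence of formulas
  ending with $\varphi$, each of which is in $\Sigma$ or is inferred from
  earlier ones. We write $\Sigma \vdash \varphi$ if there is one.
\end{definition}

Let $A \Leftrightarrow A'$ abbreviate the pair $A \imp A'$, $A' \imp A$. For
$n=2$ and $i=0$, the rule (Cyc) says:
\begin{align}
  \text{from } A \Leftrightarrow A' \text{ and } A' \imp B
  \text{ infer } A \imp B.
  \label{eqn:equiv}
\end{align}
Consequently, $\Sigma \vdash A \Leftrightarrow A'$ defines an equivalence on
patterns, which is invariant under shifts by (Shf).

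\begin{theorem}[soundness]\label{th:sound}
  In any dataset, the error of a formula inferred by one of the rules is at
  most twice the sum of the errors of its hypotheses. Hence, if
  $\Sigma \vdash \varphi$, there is $c$ such that
  $\err_M(\varphi) \leq c \cdot \err_M(\Sigma)$ for all datasets $M$.
\end{theorem}
\begin{proof}
  The first claim is immediate for (Ref), (Pro), (Add), and (Shf). For (Cyc),
  put $O_q=O_M(A_q)$ and $s=\max_q|O_q|$. Since $A_n$ is a shift of $A_0$, we
  have $|O_n|=|O_0|$, and thus
  \begin{align*}
    \textstyle\sum_{q=1}^n |O_{q-1} \setminus O_q| =
    \sum_{q=1}^n |O_q \setminus O_{q-1}|.
  \end{align*}
  Denote this number by $e$. Then $|O_q \setminus O_{q'}| \leq e$ for all
  $q,q'$: use the left sum if $q<q'$ and the right sum otherwise. Let $\delta$
  be the sum of the errors of the $n+1$ hypotheses. We may assume
  $\delta \leq \frac12$, as errors do not exceed $1$. We have
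  $e+|O_j \setminus O_M(B)| \leq \delta s$. Therefore
  $s \leq |O_l|+e \leq |O_l|+s/2$, and
  \begin{align*}
    |O_l \setminus O_M(B)| \leq |O_l \setminus O_j|+|O_j \setminus O_M(B)|
    \leq \delta s \leq 2\delta|O_l|.
  \end{align*}
  The second claim follows by induction on the length of a proof.
\end{proof}

For completeness, we introduce a syntactic closure. Fix
$\Sigma=\{P_r \imp Q_r \mid r \in [1,k]\}$ and a formula $A \imp B$. Put
$P_0=Q_0=A$ and $D_r=P_r \cup Q_r$ for $r \in [0,k]$. Observe that
$\Sigma \vdash P_r \imp D_r$ for all $r$. A pair $(r,t)$ will stand for the
pattern $P_r+t$.

\begin{definition}\label{def:links}
  A \emph{link} is a triple $(r,r',j-i)$ such that $y^j \in D_r$ and
  $y^i \in P_{r'}$ for some $y \in Y$. For a set $\Lambda$ of links, let
  $\approx$ be the least equivalence on $[0,k] \times \Z^d$ such that
  $(r,u) \approx (r',u+t)$ for all $(r,r',t) \in \Lambda$ and $u \in \Z^d$.
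  Put
  \begin{align*}
    \cl_\Lambda(r) = \textstyle\bigcup\{D_{r'}+t \mid (r',t) \approx (r,0)\}.
  \end{align*}
  A link $(r,r',t)$ is \emph{active} if $P_{r'}+t \subseteq \cl_\Lambda(r)$.
  The directed graph $\Gamma_\Lambda$ on $[0,k]$ has an arc from $r$ to $r'$
  labeled $t$ for each active link $(r,r',t)$, and an arc from $r'$ to $r$
  labeled $-t$ for each $(r,r',t) \in \Lambda$. We call $\Lambda$
  \emph{saturated} if it contains each active link whose arc lies on a
  directed cycle (possibly a loop).
\end{definition}

The relation $\approx$ is invariant under shifts, all links in $\Lambda$ are
active, and each arc from $r$ to $r'$ labeled $t$ satisfies
$P_{r'}+t \subseteq \cl_\Lambda(r)$.

The closures may be infinite, but they have a finite description, which is
the usual one for components of periodic graphs~\cite{CM}. Regard $\Lambda$
as an undirected multigraph on $[0,k]$ and call its components \emph{blocks}.
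In each block $J$, choose a spanning tree and a root, taking $0$ for the root
of its block. For $r \in J$, let $u_r$ be the sum of the labels on the tree
path from the root to $r$, where links traversed backwards count negatively.
Let $H_J$ be the subgroup of $\Z^d$ generated by the vectors $u_r+t-u_{r'}$
for $(r,r',t) \in \Lambda$ with $r \in J$.

\begin{lemma}\label{le:struct}
  We have $(r,i) \approx (r',j)$ iff $r,r'$ lie in the same block $J$ and
  $(j-u_{r'})-(i-u_r) \in H_J$. Hence, for $r \in J$,
  \begin{align}
    \cl_\Lambda(r) = (F_J-u_r)+H_J, \quad\text{where }
    F_J=\textstyle\bigcup_{r' \in J}(D_{r'}+u_{r'}).
    \label{eqn:cl}
  \end{align}
\end{lemma}
\begin{proof}
  The stated condition defines an equivalence which contains the pairs
  generating $\approx$. This gives the only-if part. Conversely, let $\rho$ be
  the root of $J$. The tree paths give $(r,i) \approx (\rho,i-u_r)$. A link
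  $(r,r',t) \in \Lambda$ then gives
  $(\rho,0) \approx (r,u_r) \approx (r',u_r+t) \approx (\rho,u_r+t-u_{r'})$.
  By shift invariance, $\{h \mid (\rho,0) \approx (\rho,h)\}$ is a subgroup.
  It thus contains $H_J$, and the if-part follows.
\end{proof}

Starting from $\Lambda=\emptyset$, let us add, one at a time, active links
whose arcs lie on cycles of the current graph $\Gamma_\Lambda$. There are
finitely many links, so the process ends with a saturated set, which we denote
by $\Lambda^*$.

\begin{lemma}\label{le:prov}
  For each set $\Lambda$ arising in this process, each $r$, and each pattern
  $C \subseteq \cl_\Lambda(r)$, we have $\Sigma \vdash P_r \imp C$.
\end{lemma}
\begin{proof}
  We maintain the invariant that $\Sigma \vdash P_r \Leftrightarrow P_{r'}+t$
  for all $(r,r',t) \in \Lambda$. It implies the same for all
  $(r',t) \approx (r,0)$. For such pairs, (Shf) and~\eqref{eqn:equiv} give
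  $\Sigma \vdash P_r \imp D_{r'}+t$, and the claim of the lemma follows by
  (Add) and (Pro).

  The invariant holds for $\emptyset$. Suppose that it holds for $\Lambda$ and
  that a link $(r_0,r_1,t_1)$ is added on account of a cycle
  $r_0,r_1,\ldots,r_n=r_0$ with labels $t_1,\ldots,t_n$. Put
  $A_q=P_{r_q}+t_1+\cdots+t_q$. The claim for $\Lambda$ and (Shf) yield
  $\Sigma \vdash A_{q-1} \imp A_q$ for all $q$, and $A_n$ is a shift of $A_0$.
  From $A_0 \imp A_0$, the rule (Cyc) infers $A_1 \imp A_0$. Thus
  $\Sigma \vdash A_0 \Leftrightarrow A_1$, as required.
\end{proof}

The next lemma shows that the finitely many links account for all occurrences
of antecedents in the closures.

\begin{lemma}\label{le:occ}
  Let $\Lambda$ be saturated and $P_{r'}+t \subseteq \cl_\Lambda(r)$. Then
  $r'$ is reachable from $r$ in $\Gamma_\Lambda$. If $r,r'$ lie in the same
  block, then $(r',t) \approx (r,0)$. Moreover, the blocks are the strongly
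  connected components of $\Gamma_\Lambda$.
\end{lemma}
\begin{proof}
  Links in $\Lambda$ give arcs in both directions, and by saturation each arc
  on a cycle comes from a link in $\Lambda$. This proves the last claim.

  Take $y^i \in P_{r'}$. There is $(q,u) \approx (r,0)$ such that
  $y^{i+t} \in D_q+u$, so $(q,r',t-u)$ is a link. It is active because
  $\cl_\Lambda(r)=\cl_\Lambda(q)+u$. As $q$ is in the block of $r$, the vertex
  $r'$ is reachable from $r$. If $r'$ is in this block too, then the arc of
  the link lies on a cycle. Hence the link is in $\Lambda$, and
  $(r,0) \approx (q,u) \approx (r',t)$.
\end{proof}

\begin{lemma}\label{le:counter}
  Let $\Lambda$ be saturated and $B \nsubseteq \cl_\Lambda(0)$. For each
  $\delta>0$, there is a dataset $M$ with $\err_M(\Sigma) \leq \delta$ and
  $\conf_M(A \imp B)=0$.
\end{lemma}
\begin{proof}
  We first treat a single block $J$. Choose a basis $h_1,\ldots,h_g$ of $H_J$
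  and put
  \begin{align*}
    \Omega &= \{n_1h_1+\cdots+n_gh_g \mid n_1,\ldots,n_g \in [0,\ell-1]\}, &
    M_J &= F_J+\Omega,
  \end{align*}
  where $\Omega=\{0\}$ if $g=0$. By~\eqref{eqn:cl}, $M_J$ is contained in the
  closure of the root of $J$. Let $r \in J$. All points of $u_r+\Omega$ are
  occurrences of $D_r$ in $M_J$. By Lemmas~\ref{le:struct} and~\ref{le:occ},
  each occurrence of $P_r$ in $M_J$ has the form $u_r+h$ with $h \in H_J$. Fix
  $y^i \in P_r$. Then $i+u_r+h=f+\omega$ for some $y^f \in F_J$ and
  $\omega \in \Omega$, so $h-\omega$ belongs to a finite subset of $H_J$ which
  does not depend on $\ell$. It follows that
  \begin{align*}
    \ell^g \leq s_{M_J}(D_r) \leq s_{M_J}(P_r) \leq (\ell+O(1))^g.
  \end{align*}
  Fix $\ell$ so large that $P_r \imp Q_r$ has error at most $\delta/2$ in
  $M_J$ for all $r \in J$.

  Now list the blocks reachable from $0$ as $J_1,\ldots,J_m$ so that
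  $0 \in J_1$ and no arc leads to an earlier block. By Lemma~\ref{le:occ},
  $P_r$ can occur in $M_{J_j}$ only if $r \in J_j \cup \cdots \cup J_m$. Let
  $M$ be a sum of $n_j \geq 1$ copies of $M_{J_j}$ for $j \in [1,m]$. We
  choose the $n_j$ successively, so that each $P_r \imp Q_r$ with $r \in J_j$
  has at most $n_j\delta/2$ exceptions in all the copies for earlier blocks
  together. In the copies of $M_{J_j}$, its antecedent has support at least
  $n_j$ and its error is at most $\delta/2$. In the later copies, its
  antecedent does not occur. Hence its error in $M$ is at most $\delta$. The
  antecedents of the remaining formulas do not occur in $M$ at all.

  Finally, $A=P_0$ occurs in $M_{J_1}$ and in no other $M_{J_j}$. Each of its
  occurrences $h$ in $M_{J_1}$ lies in $H_{J_1}$. Since $\cl_\Lambda(0)$
  contains $M_{J_1}$ and is invariant under $H_{J_1}$, the inclusion
  $B+h \subseteq M_{J_1}$ would give $B \subseteq \cl_\Lambda(0)$. Thus
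  $\conf_M(A \imp B)=0$.
\end{proof}

\begin{theorem}[completeness]\label{th:compl}
  For any $d$, any finite theory $\Sigma$, and any formula $A \imp B$, the
  following conditions are equivalent:
  \begin{enumerate}
  \item[\rm(i)] $\Sigma \vdash A \imp B$;
  \item[\rm(ii)] there is $c$ such that
    $\err_M(A \imp B) \leq c \cdot \err_M(\Sigma)$ for all datasets $M$;
  \item[\rm(iii)] $\Sigma \limmodels A \imp B$;
  \item[\rm(iv)] there is $\delta>0$ such that $\conf_M(A \imp B)>0$ whenever
    $\err_M(\Sigma) \leq \delta$;
  \item[\rm(v)] $B \subseteq \cl_{\Lambda^*}(0)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Theorem~\ref{th:sound}, (i) implies (ii). It is clear that (ii) implies
  (iii) and that (iii) implies (iv). By Lemma~\ref{le:counter}, (iv) implies
  (v), and by Lemma~\ref{le:prov}, (v) implies (i).
\end{proof}

\begin{example}
  (a) Predictive formulas may entail formulas about the past. From
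  $\{x^0\} \imp \{y^1\}$ and $\{y^0\} \imp \{x^2\}$ we get the chain
  $\{x^0\} \imp \{y^1\}$, $\{y^1\} \imp \{x^3\}$. Then (Ref), (Cyc), and (Shf)
  give $\{y^0\} \imp \{x^{-1}\}$.

  (b) The NP-hardness proof in~\cite{TV} uses the theory
  $\Sigma=\{\{y^0\} \imp \{y^{j_r}\} \mid r \in [1,k]\}$. Without exceptions,
  and over possibly infinite data, it entails $\{y^0\} \imp \{y^z\}$ iff $z$
  is a non-negative integer combination of the $j_r$. In our setting, there is
  a single block, whose group is generated by the $j_r$. Hence
  $\Sigma \limmodels \{y^0\} \imp \{y^z\}$ iff $\gcd(j_1,\ldots,j_k)$
  divides $z$.
\end{example}

\begin{remark}
  By condition (iv), a formula which is not provable does not follow from
  $\Sigma$ at any threshold $0<\gamma<1$, even if we require only a positive
  confidence of the conclusion.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
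\section{Computational Issues}\label{sec:comput}

We first prove the lower bounds for a fixed threshold, then the matching upper
bounds, and finally we give the polynomial algorithm for entailment in the
limit.

For the lower bounds, fix rational $\gamma,\varepsilon \in (0,1)$, put
$K=1/\gamma$, and let $d=2$. If $A \subseteq C$, then $A \imp C$ reaches the
threshold iff $s_M(A) \leq K s_M(C)$. We may think of each occurrence of $C$
as earning $K$ and of each occurrence of $A$ as costing $1$. Given a set $T$
of tiles, we shall construct $A$ and $C$ so that a profit can be made only by
encoding a frame or by violating the format of the encoding. Violations of the
format will confirm the conclusion, whereas exceptions to the conclusion will
have to be paid for out of the profit.

We begin by expressing the existence of a frame by counting. Two adjacent
tiles are \emph{compatible} if they give their common side the same non-white
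color and, in each of the two directions parallel to that side, their sides
facing that direction are both white or both non-white. (For horizontal
neighbors, we compare the tops and the bottoms.) A \emph{patch} is a finite
partial map $\theta$ from $\Z^2$ to $T$ in which adjacent tiles are
compatible, and $|\theta|$ is the size of its domain. Every frame is a patch.

The \emph{input} of a tile is its left side if that is not white, and
otherwise its bottom side if that is not white. A tile without an input is a
\emph{seed}. The right side is an \emph{output} if it is not white. The top
side is an \emph{output} if it is not white and the left side is white. An
edge of the grid is \emph{marked} in a patch if it is the input or an output
of one of its tiles.

\begin{lemma}\label{le:marks}
  A frame $\theta$ has $|\theta|-1$ marked edges. If $T$ has no frame, then
  every patch $\theta$ has at least $|\theta|$ marked edges.
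\end{lemma}
\begin{proof}
  Tiles in distinct cells have distinct inputs. By compatibility, an output
  which is shared with another tile is the input of that tile, which we then
  call a child. In a frame, all outputs are shared and there is exactly one
  seed. This proves the first claim.

  In any patch, a tile has at most one parent and a seed has none, so distinct
  seeds have disjoint trees of descendants. Suppose that all outputs in the
  tree of some seed are shared. Going up from the seed, we find a column of
  tiles with white left sides which ends with a white top. From each of them,
  a row extends to the first white right side. By compatibility, consecutive
  rows have equal lengths, the lowest row has white bottoms, and the highest
  row has white tops. The tree is thus a frame. Hence, if there is no frame,
  the tree of each seed has an unshared output. These edges are distinct and
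  are not inputs. Together with the inputs, they give $|\theta|$ marked edges.
\end{proof}

Next, we represent tiles by subsets of $\Z^2$. Write $K-1=a/b$ with coprime
positive integers $a,b$. Choose $n$ such that $b(|T|+4) \leq n < b(|T|+5)$ and
$an \equiv 1 \pmod b$, and define the integer $p \geq 3$ by
\begin{align}
  (K-1)n = p+1+1/b.
  \label{eqn:p}
\end{align}
Fix an injection $\eta\colon T \times [0,b-1] \to [2b,n-2b]$ and an even
integer $m \geq 2K/\varepsilon$ independent of $T$. Put
\begin{align*}
  N &= 2(n+p+m), & R &= [0,p] \times \{0\}, &
  v_1 &= (n,2b), & v_2 &= (n,2b+2).
\end{align*}

\begin{definition}
  The \emph{atom} with tile $\tau \in T$, level $j \in [0,b-1]$, and origin
  $o \in \Z^2$ is the set
  \begin{align*}
    o+\bigl(([0,n] \setminus \{\eta(\tau,j)\}) \times \{2j\}\bigr).
  \end{align*}
  We represent the left, bottom, right, and top sides of $\tau$ by the points
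  $o+v_1$, $o+v_2$, $o+v_1+Ne_1$, and $o+v_2+Ne_2$, respectively. Those which
  represent the input or an output are the \emph{ports} of the atom. The
  \emph{shadow} $\Sh(S)$ of a finite $S \subseteq \Z^2$ consists of $S+R$ and
  the ports of all atoms contained in $S$.
\end{definition}

An atom is a horizontal segment with one hole. It has $n$ points, and it
determines its tile, level, and origin. The map $\Sh$ is monotone and commutes
with shifts. Each $t \in \Sh(S)$ is produced by a point or an atom lying in
$S \cap (t+[-2N,0]^2)$; we refer to this fact as \emph{locality}.

\begin{lemma}\label{le:atom}
  If $Z$ is an atom, then $|Z+R|=K|Z|-1/b$. If $Z$ is a proper subset of an
  atom, then $|Z+R| \geq K|Z|$.
\end{lemma}
\begin{proof}
  For an atom, $|Z+R|=n+p+1$, and we use~\eqref{eqn:p}. Let $Z$ be a non-empty
  proper subset. If $Z$ is not a contiguous segment, then
  $|Z+R| \geq |Z|+p+1$, while
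  $(K-1)|Z| \leq (K-1)(n-1) = p+1+(1-a)/b \leq p+1$. If it is contiguous, then
  it lies on one side of the hole, so $|Z| \leq n-2b$. In this case,
  $|Z+R|=|Z|+p$ and $(K-1)|Z| \leq p+1+1/b-2a \leq p$.
\end{proof}

A \emph{layout} of a patch $\theta$ with offset $z \in \Z^2$ is the union $X$
of the atoms with tile $\theta(c)$, level $j$, and origin $z+Nc$, taken over
all cells $c$ of $\theta$ and all $j \in [0,b-1]$. Call two points
\emph{close} if they lie in the same row at distance at most $n+p$. Since $N$
is even, $N-n>n+p$, and $N>2b+2$, layouts have the following properties.
\begin{enumerate}
\item[(L1)] Two points of $X$ are close iff they belong to the same one of
  the listed atoms. In particular, $X$ contains no other atoms.
\item[(L2)] The ports of the atoms in $X$ correspond bijectively to the marked
  edges of $\theta$, and they lie in rows which $X+R$ does not meet.
\item[(L3)] All rows which meet $\Sh(X)$ have the same parity.
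\end{enumerate}
By Lemmas~\ref{le:marks} and~\ref{le:atom}, a layout $X$ of a frame $\theta$
satisfies
\begin{align}
  |\Sh(X)| = (K|X|-|\theta|)+(|\theta|-1) = K|X|-1.
  \label{eqn:profit}
\end{align}
Call a finite $S \subseteq \Z^2$ \emph{regular} if each of its subsets of
diameter at most $3N$ is contained in some layout.

\begin{lemma}\label{le:regular}
  Let $S$ be regular. Then no two points of $\Sh(S)$ differ by $e_2$. If $T$
  has no frame, then $|\Sh(S)| \geq K|S|$.
\end{lemma}
\begin{proof}
  If $t,t+e_2 \in \Sh(S)$, then by locality both points are in the shadow of a
  subset of $S$ of diameter at most $2N+1$. They are thus in the shadow of a
  layout, contrary to (L3).

  Closeness is transitive on $S$, by (L1) applied to subsets of diameter at
  most $2(n+p)$. Each of its classes $Z$ has diameter at most $n+p$, so it is
  contained in a layout and hence in an atom. The sets $Z+R$ for distinct
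  classes are disjoint. If $\alpha$ is the number of atoms contained in $S$,
  Lemma~\ref{le:atom} gives $|S+R| \geq K|S|-\alpha/b$. By locality,
  regularity, and (L2), no port of these atoms lies in $S+R$. It remains to
  find $\alpha/b$ distinct ports.

  Group the atoms by their origins modulo $N\Z^2$. Two atoms with a common
  port lie in a common layout by locality, so by (L1) they are in the same
  group. Consider one group and write its origins as $z+Nc$. Two of its atoms
  with equal or adjacent $c$ have a union of diameter at most $2N$, and so
  they lie in a common layout. By (L1), their tiles are equal or compatible,
  respectively. Therefore, the group defines a patch $\theta$ and consists of
  at most $b|\theta|$ atoms. Its ports correspond to the marked edges of
  $\theta$, of which there are at least $|\theta|$ by Lemma~\ref{le:marks}.
  Summing over the groups finishes the proof.
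\end{proof}

We now make a single formula compute the shadow. Put $Q=[-7N,0]^2$ and
\begin{align*}
  \mathcal{V} = \{X \cap Q \mid X \text{ is a layout and }
  0 \notin \Sh(X \cap Q)\}.
\end{align*}
We may take the offset of $X$ in $[0,N-1]^2$, and the atoms of at most $64$
cells meet $Q$. Hence $|\mathcal{V}| \leq N^2(|T|+1)^{64}$, and $\mathcal{V}$
is computable in polynomial time. It contains $\emptyset$, and layouts lying
in odd rows give it a non-empty member as well. Take an attribute $y_V$ for
each $V \in \mathcal{V}$ and define the patterns
\begin{align*}
  A &= \{y_V^0 \mid V \in \mathcal{V}\}, &
  C &= \{y_V^{-u} \mid V \in \mathcal{V},\ u \in Q \setminus V\}, \\
  G &= A+(\{0\} \times [0,m-1]), &
  G' &= A+(\{0\} \times [0,m]).
\end{align*}
As $V \subseteq \Sh(V)$, no $V \in \mathcal{V}$ contains $0$, and so
$A \subseteq C$. Let $\varphi_T$ be the formula $A \imp C \setminus A$ and let
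$\psi_T$ be $G \imp G' \setminus G$. For every finite $S \subseteq \Z^2$, the
set $C+S$ contains $y_V^t$ iff $S-t$ meets $Q \setminus V$. Therefore,
\begin{align}
  A+t \subseteq C+S \quad\text{iff}\quad
  (S-t) \cap Q \nsubseteq V \text{ for all } V \in \mathcal{V}.
  \label{eqn:view}
\end{align}

\begin{lemma}\label{le:noframe}
  If $T$ has no frame, then every dataset $M$ satisfies
  \begin{align}
    s_M(A)-K s_M(C) \geq \tfrac{m}{2}\bigl(s_M(G)-s_M(G')\bigr)-K s_M(G').
    \label{eqn:main}
  \end{align}
  In particular, $\conf_M(\varphi_T) \geq \gamma$ implies
  $\conf_M(\psi_T) \geq 1-\varepsilon$.
\end{lemma}
\begin{proof}
  Put $S=O_M(C)$, so that $C+S \subseteq M$. Let $E$ be the set of all
  $u \in S$ for which $S \cap (u+[-3N,3N]^2)$ is contained in no layout. Then
  $S'=S \setminus E$ is regular.

  Let $u \in E$, $l \in [0,m]$, and $t=u+(3N,3N+l)$. Since $m \leq N$, the box
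  $t+Q$ contains $u+[-3N,3N]^2$. Shifts of layouts are layouts, so
  $(S-t) \cap Q$ is contained in no layout, and $t \in O_M(A)$
  by~\eqref{eqn:view}. Thus $u+(3N,3N) \in O_M(G')$, which shows
  $|E| \leq s_M(G')$.

  If $t \in \Sh(S')$, then $0 \in \Sh((S-t) \cap Q)$ by locality. As $\Sh$ is
  monotone, $(S-t) \cap Q$ is contained in no $V \in \mathcal{V}$.
  By~\eqref{eqn:view}, we get $\Sh(S') \subseteq O_M(A)$. Moreover,
  Lemma~\ref{le:regular} gives
  \begin{align*}
    |\Sh(S')| \geq K|S'| \geq K s_M(C)-K s_M(G').
  \end{align*}

  For each exception $t$ to $\psi_T$, the points $t+le_2$ with
  $l \in [0,m-1]$ belong to $O_M(A)$, while $t+me_2$ does not. These segments
  are therefore disjoint for distinct exceptions. By Lemma~\ref{le:regular},
  each has at least $m/2$ points outside $\Sh(S')$. Adding these points to
  $\Sh(S')$ proves~\eqref{eqn:main}.

  If $\conf_M(\varphi_T) \geq \gamma$, the left-hand side
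  of~\eqref{eqn:main} is at most $0$. Hence
  $s_M(G)-s_M(G') \leq (2K/m)\,s_M(G') \leq \varepsilon\, s_M(G)$.
\end{proof}

\begin{lemma}\label{le:frame}
  If $T$ has a frame of width $w$, then there is a dataset $M$ with
  $\conf_M(\varphi_T) \geq \gamma$ and $\conf_M(\psi_T)=0$, all of whose time
  points have their first coordinate in $[0,(w+7)N]$.
\end{lemma}
\begin{proof}
  Place the seed of the frame at $0$, let $X$ be the layout with offset $0$,
  and put $M_1=C+X$. If $t \notin \Sh(X)$, then
  $(X-t) \cap Q \in \mathcal{V}$. So~\eqref{eqn:view} gives
  $O_{M_1}(A) \subseteq \Sh(X)$. As $X \subseteq O_{M_1}(C)$,
  equation~\eqref{eqn:profit} yields $s_{M_1}(A)-K s_{M_1}(C) \leq -1$. By
  (L3), $s_{M_1}(G)=0$.

  The pattern $G$, regarded as a dataset, has $m$ occurrences of $A$, one of
  $G$, and none of $G'$. Let $M$ be a sum of $G$ and $m$ copies of $M_1$. Then
  $s_M(A)-K s_M(C) \leq 0$, $s_M(G)=1$, and $s_M(G')=0$. Forming the sum does
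  not change first coordinates.
\end{proof}

\begin{theorem}[lower bounds]\label{th:lower}
  Fix rational $\gamma,\varepsilon \in (0,1)$. Consider pairs of formulas
  $\varphi,\psi$ over a single attribute which are promised to satisfy one of
  the following conditions:
  \begin{enumerate}
  \item[\rm(a)] $\conf_M(\psi) \geq 1-\varepsilon$ for each dataset $M$ with
    $\conf_M(\varphi) \geq \gamma$;
  \item[\rm(b)] $\conf_M(\psi)=0$ for some dataset $M$ with
    $\conf_M(\varphi) \geq \gamma$.
  \end{enumerate}
  For each $d \geq 2$, deciding whether {\rm(a)} holds is $\Pi^0_1$-hard. For
  $d=1$ and predictive $\varphi,\psi$, it is EXPSPACE-hard, and it is
  PSPACE-hard if time points are written in unary.
\end{theorem}
\begin{proof}
  We first allow many attributes. For $d=2$, apply
  Proposition~\ref{pr:tiles} to a universal machine. By
  Lemmas~\ref{le:noframe} and~\ref{le:frame}, the pair $\varphi_T,\psi_T$
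  satisfies (b) if the input is accepted and (a) otherwise. For $d>2$, pad the
  time points with zeros. Supports are then sums over parallel planes,
  so~\eqref{eqn:main} remains valid, and so does the counterexample.

  For $d=1$, take a language in EXPSPACE or PSPACE. Take a deterministic
  machine which accepts its complement in space $w \geq |x|+2$, where $w$ is
  $2^{f(|x|)}$ or $f(|x|)$, respectively, for a polynomial $f$. Let $T$ be the
  set of tiles for an input $x$. Put $W=(w+15)N$ and $\pi(i,j)=i+Wj$, and
  apply $\pi$ to all time points in $\varphi_T$ and $\psi_T$. In the rest of
  the proof, $P$ ranges over $A,C,G,G'$, whose time points lie in $[0,7N]^2$.

  Suppose that $T$ has no frame and let $M$ be a one-dimensional dataset. Put
  \begin{align*}
    M_\ell = \{y^{(i,j)} \mid y^{i+Wj} \in M \text{ and } 0 \leq j < \ell\}.
  \end{align*}
  The number of occurrences of $P$ in $M_\ell$ with second coordinate $j$ is
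  at most $s_M(\pi P)$. It equals $s_M(\pi P)$ if $0 \leq j<\ell-7N$, and it
  is zero unless $-7N \leq j<\ell$. Hence $s_{M_\ell}(P)/\ell$ tends to
  $s_M(\pi P)$. Inequality~\eqref{eqn:main} thus holds for the images of the
  four patterns, which gives (a).

  Suppose that $T$ has a frame. Then it has one of width $w$; take $M$ from
  Lemma~\ref{le:frame}. Differences between time points of $M$ and of $P$ lie
  in the strip $[-7N,(w+7)N] \times \Z$, on which $\pi$ is injective. If
  $\pi P+u \subseteq \pi M$, then for each $y^i \in P$ there is $y^j \in M$
  with $\pi(j-i)=u$. All these differences $j-i$ coincide, so they give an
  occurrence of $P$ in $M$. Conversely, distinct occurrences of $P$ in $M$ map
  to distinct occurrences of $\pi P$ in $\pi M$. Hence
  $s_{\pi M}(\pi P)=s_M(P)$, and (b) holds.

  The images of $\varphi_T$ and $\psi_T$ are computable in polynomial time,
  and their time points are polynomially bounded if $w$ is. In both, all time
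  points of the antecedent are strictly less than those of the consequent.

  Finally, in all cases each of the four patterns mentions at least two
  attributes, so Lemma~\ref{le:one} reduces their number to one. The encoding
  takes polynomial time and enlarges time points only polynomially. For $d=1$,
  it preserves strict inequalities between time points, so the resulting
  formulas are predictive.
\end{proof}

The upper bounds allow any number of premises and attributes.

\begin{theorem}[upper bounds]\label{th:upper}
  For $d=1$ and rational $\gamma \in (0,1)$, the problem whether
  $\Sigma \models_\gamma \varphi$ belongs to EXPSPACE. It belongs to PSPACE if
  time points are written in unary.
\end{theorem}
\begin{proof}
  Let $\varphi$ be $A_0 \imp B_0$, let
  $\Sigma=\{A_r \imp B_r \mid r \in [1,k]\}$, and let $Y$ consist of the
  attributes in the input. Shift the formulas so that their time points lie in
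  $[0,w]$, with the least possible $w \geq 1$. Consider the graph whose
  vertices are the datasets with time points in $[0,w-1]$. Each dataset $Z$
  with time points in $[0,w]$ is an arc. It leads from the restriction of $Z$
  to $[0,w-1]$ to the restriction of $Z-1$ to $[0,w-1]$. The graph is strongly
  connected. Give $Z$ the weight $g(Z) \in \mathbb{Q}^{k+1}$ with coordinates
  \begin{align*}
    g_r(Z) = \mathbf{1}[A_r \cup B_r \subseteq Z]
    -\gamma \cdot \mathbf{1}[A_r \subseteq Z], \qquad r \in [0,k].
  \end{align*}
  Sliding a window over a dataset $M$ gives a closed walk from the vertex
  $\emptyset$ whose total weight has the coordinates
  $s_M(A_r \cup B_r)-\gamma s_M(A_r)$. Every closed walk from $\emptyset$
  arises in this way. Call a vector $g$ \emph{refuting} if $g_0<0$ and
  $g_r \geq 0$ for $r \geq 1$. We claim that
  $\Sigma \not\models_\gamma \varphi$ iff some non-negative rational
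  combination of the weights of at most $k+1$ closed walks, each no longer
  than the number of vertices, is refuting.

  For the only-if part, decompose the walk of a counterexample into simple
  cycles and apply Carath\'eodory's theorem. For the if-part, note that the
  loop at the full vertex has weight $1-\gamma>0$ in each coordinate. Adding a
  small multiple of it makes all inequalities strict, and scaling makes the
  coefficients integers. Fix a closed walk from $\emptyset$ which visits all
  vertices, and insert into it each of our closed walks, repeated $\ell$ times
  its coefficient. For large $\ell$, the total weight is refuting.

  A nondeterministic algorithm guesses the closed walks arc by arc. It stores
  only the first and the current vertex, a counter up to $2^{|Y|w}$, and the
  accumulated weights. It then solves a linear program in $k+1$ variables, in
  which $g_0<0$ may be replaced by $g_0 \leq -1$. The space used is polynomial
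  in $w$ and the length of the input. Savitch's theorem finishes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
  Fix a rational $\gamma \in (0,1)$. For $d=1$, entailment at threshold
  $\gamma$ is EXPSPACE-complete, and PSPACE-complete for unary time points.
  For each $d \geq 2$, it is $\Pi^0_1$-complete. All of this remains true for
  one premise and one attribute and, if $d=1$, for predictive formulas.
\end{corollary}
\begin{proof}
  Use Theorem~\ref{th:lower} with $\varepsilon=1-\gamma$ and
  Theorem~\ref{th:upper}. For any $d$, a failure of entailment is witnessed by
  a finite dataset, which gives membership in $\Pi^0_1$.
\end{proof}

\begin{remark}
  For $d \geq 2$, no deduction system with a decidable notion of proof is
  sound and complete for $\models_\gamma$. For $d=1$, the pseudo-linear
  algorithm of~\cite{TV} for predictive formulas has no pseudo-polynomial
  counterpart at any rational threshold $0<\gamma<1$, unless
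  $\mathrm{P}=\mathrm{PSPACE}$.
\end{remark}

We now return to entailment in the limit and to the notation of
Section~\ref{sec:ded}. The construction of $\Lambda^*$ is summarized in
Algorithm~\ref{alg:limit}.

\begin{algorithm}[ht]
  \caption{\textsc{LimitEntailment}\,$(\Sigma, A \imp B)$}\label{alg:limit}
  $\Lambda \leftarrow \emptyset$\;
  \While{the arc of some active link $\lambda \notin \Lambda$ lies on a cycle
    of $\Gamma_\Lambda$}{
    $\Lambda \leftarrow \Lambda \cup \{\lambda\}$\;
    recompute the blocks, the closures~\eqref{eqn:cl}, and $\Gamma_\Lambda$\;
  }
  \Return{whether $B \subseteq \cl_\Lambda(0)$}
\end{algorithm}

\begin{theorem}\label{th:poly}
  Algorithm~\ref{alg:limit} decides $\Sigma \limmodels A \imp B$ in polynomial
  time, with time points written in binary and $d$ being a part of the input.
  If the answer is positive, one can also compute in polynomial time a proof
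  of $A \imp B$ by $\Sigma$ and an integer $c$ satisfying
  Theorem~\ref{th:compl}\,{\rm(ii)}.
\end{theorem}
\begin{proof}
  Correctness follows from Theorem~\ref{th:compl}. The number of links, and so
  the number of iterations, is at most quadratic in the length of the input.
  Each label is a difference of two time points of the input. Each $u_r$ and
  each generator of $H_J$ is a signed sum of at most $2k+1$ labels, so their
  lengths are polynomially bounded in all iterations. By~\eqref{eqn:cl},
  $y^i \in \cl_\Lambda(r)$ for $r \in J$ iff $i+u_r-f \in H_J$ for some
  $y^f \in F_J$. This is decided by Proposition~\ref{pr:lattice}. Hence the
  active links, the graph, and the final answer are computable in polynomial
  time.

  To produce a proof, we follow Lemma~\ref{le:prov} and keep, for each link in
  $\Lambda$, the formulas $P_r \Leftrightarrow P_{r'}+t$ derived for it. Let
  $P$ be the antecedent at the root of a block $J$. Following tree paths, we
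  derive $P \Leftrightarrow P_r+u_r$ for $r \in J$, and
  $P \Leftrightarrow P+h$ for a generator $h$ of $H_J$, in $O(k+1)$ steps
  each. From $P \Leftrightarrow P+h$ and $P \Leftrightarrow P+h'$, a constant
  number of applications of (Shf) and~\eqref{eqn:equiv} gives
  $P \Leftrightarrow P+h \pm h'$. Proposition~\ref{pr:lattice} supplies
  coefficients of polynomial length. By repeated doubling, each successful
  test $y^i \in \cl_\Lambda(r)$ thus yields a derivation of
  $P_r \imp \{y^i\}$ of polynomial size from $\Sigma$ and the formulas kept so
  far.

  Adding a link needs polynomially many such derivations and an application of
  (Cyc) to a simple cycle, which has at most $k+1$ arcs. The final test needs
  $|B|$ such derivations. The whole proof therefore has polynomial size, and
  each of its steps has at most $k+2$ hypotheses. If it has $\ell$ steps,
  Theorem~\ref{th:sound} allows us to take $c=(2k+4)^\ell$.
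\end{proof}

\begin{remark}
  Since $c$ has polynomially many bits, for each fixed $\varepsilon$ there is
  a polynomial $f$ with the following property. If the premises are required
  to have confidence at least $\gamma$, where $1-2^{-f(n)} \leq \gamma<1$ and
  $n$ is the total length of the formulas, then the conclusion either must
  have confidence at least $1-\varepsilon$ or can have confidence $0$, and
  Algorithm~\ref{alg:limit} tells which. Theorem~\ref{th:lower} shows that the
  same distinction is intractable for each rational $\gamma \in (0,1)$ which
  does not depend on the input.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}

We have determined what follows from finitely many temporal if-then rules
which hold in finite data with exceptions. If the exceptions are sufficiently
rare, the consequences are described by five deduction schemes, they come with
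linear error bounds, and they can be recognized in polynomial time in any
dimension. If a rational threshold between $0$ and $1$ is fixed, then already
the redundancy of one rule with respect to another is EXPSPACE-complete in one
dimension and undecidable in two. We have not determined the complexity of
finding the least constant $c$ in Theorem~\ref{th:compl}. Other questions left
open are the effect of a threshold on support and the axiomatization of
theories which combine exact formulas with formulas admitting exceptions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
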